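# Sharp Learning Curves for Kernel Interpolation on Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of kernel interpolation is usually predicted by a spectral formula from statistical physics, or by the teacher–student exponent of Spigler, Geiger and Wyart. The formula treats the kernel features as Gaussian, and the exponent was proved for inputs on a lattice. We determine whether these predictions hold for i.i.d. inputs in fixed dimension, for Sobolev kernels on a closed manifold. In dimension $d\ge3$, the spectral formula is correct up to constant factors for every kernel order, every sample size and *every* square-integrable target. For smooth kernels this fails when $d\le2$. The teacher–student exponent holds for all orders of teacher and student when $d\ge2$. It is false when $d=1$, and for kernels of integer order we find the exact threshold and the exponent that replaces it.

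## 1 Introduction

A learning curve records how the test error of a predictor decreases with the sample size. For kernel methods, and hence for wide neural networks in the kernel regime, such curves are commonly computed from a closed formula in the eigenvalues of the kernel and the coefficients of the target [4, 8, 20, 21]. A prominent special case is the teacher–student model of Spigler, Geiger and Wyart [22], where a random field of one smoothness is interpolated by a kernel of another. Building on results for kriging [23], they derived the decay exponent for inputs on a lattice and supported it numerically for random inputs. To our knowledge, neither prediction has been established in general for i.i.d. inputs in fixed dimension. The hardest case is a target rougher than the kernel. Random inputs form tight clusters, a smooth function that fits rough values on a cluster must be steep, and no ridge penalty damps the resulting oscillation.

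The goal of this paper is to settle this question for kernels of Sobolev type. We prove that the spectral formula is accurate *up to constants, for every target,* when $d\ge3$, and that the teacher–student exponent is *exact for every pair of orders* when $d\ge2$. Neither condition on the dimension can be dropped. Two tools drive the upper bounds. The first compares the predictor with an auxiliary one trained on a few extra points placed in a gap of the design. It removes all logarithmic factors without any locality assumption on the kernel. The second is an interpolation scheme whose cost is integrable over clusters of every size and shape.

Three lines of work are closest to ours. First, the spectral formula has been proved with sharp constants under concentration assumptions on the features [6, 15]. These results cannot cover all ridgeless Sobolev kernels in fixed dimension, since we show that the formula fails for some of them. Second, analyses of kernel ridge regression in fixed dimension [1, 7, 13] give the predicted noiseless rate, up to logarithmic or $n^{\varepsilon}$ factors, for targets inside the reproducing kernel Hilbert space (RKHS). They do not give it for rougher targets. Third, scattered data approximation treats rough targets at the price of a power of the mesh ratio [17, 24]. For i.i.d. inputs that ratio grows polynomially in $n$. Rates without such losses are known for i.i.d. inputs with specially designed algorithms [11], whose use of locally adapted cubes we follow. We also borrow sampling inequalities [16], a duality argument for smooth targets [19], and the combination of bump functions with interpolation inequalities from [5, 18].

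## 2 Statistical Framework of Learning Curves

Let $M$ be a compact connected smooth Riemannian manifold of dimension $d$ without boundary, such as a sphere or a torus. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of Laplace eigenfunctions, with $(1-\Delta)\psi_j=\omega_j^2\psi_j$. Weyl's law gives $\omega_j\asymp j^{1/d}$. The Sobolev norm of $u=\sum_j\hat u_j\psi_j$ is given by $\|u\|_{H^t}^2=\sum_j\omega_j^{2t}\hat u_j^2$.

The inputs $x_1,x_2,\dots$ are i.i.d. from a distribution $\pi$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. The kernel $K$ is continuous, with RKHS $\mathcal H$ and integral operator $Tg=\int K(\cdot,x)g(x)\,d\pi(x)$.

**Assumption 2.1.** For some real $s>d/2$:

1. The density of $\pi$ is bounded above and away from zero.
2. $\mathcal H=H^s$, with equivalent norms.
3. $T$ is an isomorphism from $L^2(\pi)$ onto $H^{2s}$.

Given the first condition, the others hold whenever $K(x,y)=\sum_jc_j\psi_j(x)\psi_j(y)$ with $c_j\asymp\omega_j^{-2s}$. This includes the Matérn kernels on spheres and tori. Assumption 2.1 is in force throughout. Constants in $\lesssim$ and $\asymp$ may depend on $M,\pi,K$ and on the teacher's parameters. They do not depend on $n$ or on the target unless we say so.

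Put $X_n=\{x_1,\dots,x_n\}$ and $h=n^{-1/d}$. The predictor $I_nf$ is the function of least $\mathcal H$-norm that agrees with $f$ on $X_n$. Its learning curve is
$$R_n(f)=\mathbb E\|f-I_nf\|^2 .$$
With $V_n=\{v\in\mathcal H:v=0\text{ on }X_n\}$, we have the standard identities
$$\langle I_nf,v\rangle_{\mathcal H}=0\quad(v\in V_n),\qquad \langle Tg,v\rangle_{\mathcal H}=\langle g,v\rangle\quad(v\in\mathcal H).\tag{1}$$
The two predictions are as follows.

**Spectral formula.** Let $(\lambda_j,e_j)$ be the eigenpairs of $T$, and let $\kappa_n$ solve $\sum_j\lambda_j/(\lambda_j+\kappa_n)=n$. The prediction of [4, 20, 21] is $R_n(f)\approx B_n(f)/\gamma_n$, where
$$B_n(f)=\sum_j\Big(\frac{\kappa_n}{\lambda_j+\kappa_n}\Big)^2\langle f,e_j\rangle^2,\qquad \gamma_n=\frac1n\sum_j\frac{\lambda_j\kappa_n}{(\lambda_j+\kappa_n)^2}.$$
The min–max principle gives $\lambda_j\asymp j^{-2s/d}$. Hence $\kappa_n\asymp h^{2s}$ and $\gamma_n\asymp1$.

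**Teacher–student exponent.** A *teacher of smoothness* $\nu>0$ is a random function $f=\sum_j\zeta_j\psi_j$, independent of the inputs. Its coefficients are centered and uncorrelated, with variances $\mu_j\asymp\omega_j^{-2\nu-d}$. Gaussian Matérn fields are examples. Write $\mathbb E_f$ for expectation over the teacher alone. The error on a given design is
$$L_n=\mathbb E_f\|f-I_nf\|^2=\sum_j\mu_j\|\psi_j-I_n\psi_j\|^2 .$$
The prediction of [22] is that the error decays as $n^{-\beta}$, with
$$\beta=\tfrac2d\min(\nu,2s).\tag{2}$$
In the notation of that paper, $\alpha_T=2\nu+d$ and $\alpha_S=2s$.

## 3 Quantifying the Interpolation Error

We begin with the spectral formula.

**Theorem 3.1 (Validity of the spectral formula).**

1. In every dimension, $R_n(f)\gtrsim B_n(f)$ for all $n\ge1$ and $f\in L^2(\pi)$.
2. If $d\ge3$, or if $s<d$, then also $R_n(f)\lesssim B_n(f)$ for all $n\ge1$ and $f\in L^2(\pi)$.
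3. If $d\le2$ and $s>1+d/2$, then $\sup_{|f|\le1}R_n(f)=\infty$ for every $n\ge2$, although $B_n(f)\le1$ for these targets.

The target in part 2 need not be continuous or bounded. For $d=2$, parts 2 and 3 locate the transition at $s=2$.

**Corollary 3.2.** Suppose that $d\ge3$ or $s<d$.

1. $R_n(f)\to0$ for every $f\in L^2(\pi)$.
2. For $\tau\in[0,2]$, $R_n(T^{\tau/2}g)\lesssim n^{-2s\tau/d}\|g\|^2$.
3. Adding i.i.d. centered noise of variance $\sigma^2$ to the labels, independently of the inputs, increases the risk by at most $C\sigma^2$.

Part 2 is the noiseless rate predicted in [8], including the range $\tau<1$ of targets outside $\mathcal H$. Part 3 excludes catastrophic overfitting in the sense of [14].

### 3.1 Challenges from Holes and Clusters

An i.i.d. design differs from a lattice of spacing $h$ in two ways.

**Holes.** Its largest empty ball has radius of order $h(\log n)^{1/d}$, so bounds based on the fill distance lose logarithms. Large holes are rare, but the error could concentrate in them. Assumption 2.1 supplies no spatial decay of the interpolation weights that would prevent this.

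**Clusters.** Its closest pair is at distance of order $h^2$. For $f\in H^t$ with $d/2<t<s$, the mesh-ratio bound of [17] therefore exceeds the predicted squared error by a factor of about $n^{2(s-t)/d}$. To avoid this loss, each cluster must be charged according to its probability.

### 3.2 Auxiliary Points and Hole Removal

The next result reduces the risk to the expected RKHS norm of an interpolant.

**Proposition 3.3 (Hole removal).** In every dimension, if $f=Tg+r$ with $g,r\in L^2(\pi)$, then
$$R_n(f)\lesssim h^{4s}\|g\|^2+\|r\|^2+\sup_{N\ge n}N^{-2s/d}\,\mathbb E\|I_Nr\|_{\mathcal H}^2 .$$

To prove it, we place a fixed number $J$ of auxiliary points in a hole of side $\ell$ and interpolate again. By (1), the difference between the two predictors is controlled by a local projection of the second one. Exchangeability shows that the design with the hole is less likely than the filled design by a factor of order $(h/\ell)^{dJ}$. Large holes therefore contribute at most $\frac12R_{n+J}(f)$ beyond the terms displayed above, and the resulting recursion can be iterated.

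### 3.3 Constructing Interpolants on Clusters

Since $I_nr$ has minimal norm, any explicit interpolant bounds it.

**Proposition 3.4 (Expected norm of the interpolant).** If $d\ge3$ or $s<d$, then
$$h^{2s}\,\mathbb E\|I_nr\|_{\mathcal H}^2\lesssim\|r\|^2 .$$
If $d=2$, then for each fixed $a\in(0,1)$,
$$h^{2s}\,\mathbb E\|I_nr\|_{\mathcal H}^2\lesssim\|r\|^2+h^{2a}\|r\|_{H^a}^2 .$$

We run Neville's recursion, always splitting a cluster at its farthest pair. Each point at distance $t$ then multiplies the squared norm by about $(h/t)^2$, *whatever the order $s$*. This factor is integrable exactly when $d\ge3$. In the plane, any positive smoothness of the target restores integrability.

### 3.4 Teacher–Student Exponents

Define
$$\rho_n=\begin{cases}n^{-2\nu/d},&\nu<2s,\\ n^{-4s/d}\log n,&\nu=2s,\\ n^{-4s/d},&\nu>2s.\end{cases}$$

**Theorem 3.5 (The exponent holds for $d\ge2$).** If $d\ge2$, then for every $s>d/2$ and $\nu>0$ we have $\mathbb EL_n\asymp\rho_n$ for $n\ge2$.

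In one dimension, clusters are frequent enough to change the exponent.

**Theorem 3.6 (Phase transition for $d=1$).** Let $M=\mathbb R/\mathbb Z$, let $s$ be a positive integer, and let $n\ge2s+2$.

1. If $\nu>(s-1)/2$, then $\mathbb EL_n\asymp\rho_n$.
2. If $\nu\le(s-1)/2$, then $\mathbb EL_n=\infty$.
3. If $\nu<(s-1)/2$, then, in probability,
$$-\frac{\log L_n}{\log n}\longrightarrow\beta':=\frac{2\nu s}{s-1}-1<\beta .$$

Part 3 shows that (2) fails for typical designs as well as in expectation. When $\nu<(s-1)/(2s)$, the error diverges with $n$ even though the labels are noiseless.

## 4 Examples

**Matérn kernels.** Consider a Matérn-1/2 teacher and a Matérn-5/2 student, so that $\nu=1/2$ and $s=(d+5)/2$. For $d\ge2$, the expected error is of order $n^{-1/d}$, as on a lattice. On the circle, the lattice rate is $n^{-1}$. With random inputs, the typical error is $n^{-1/2+o(1)}$ and the expected error is infinite.

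**Variance of deep ensembles.** An infinitely wide ReLU network, trained to convergence by gradient flow on the square loss in the kernel regime, outputs $f_0+I_n(f-f_0)$. Here $K$ is the neural tangent kernel and $f_0$ is the Gaussian field computed at initialization [12]. The initialization enters only through $f_0-I_nf_0$. This is the ridgeless form of the procedural noise, which [10] identifies with the output of the same network trained on zero labels.

On the sphere $\mathbb S^d$, with at least two hidden layers, the eigenvalues of $K$ and of the covariance of $f_0$ at degree $l$ are of orders $l^{-d-1}$ and $l^{-d-3}$ [2]. Thus $s=(d+1)/2$ and $\nu=3/2$. For $d\ge2$, Theorem 3.5 shows that the variance across initializations, averaged over the test and training inputs, is of exact order $n^{-3/d}$.

## 5 Concluding Remarks

For Sobolev kernels and i.i.d. inputs, the spectral formula gives the order of the interpolation error for every target from dimension three on. The teacher–student exponent holds from dimension two on and fails in dimension one. Our bounds do not identify leading constants. We also leave open the complete phase diagram for non-integer $s$ on the circle, and the cases of Theorem 3.1 with $d\le s\le1+d/2$.

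# Appendices

Appendix A collects the local Sobolev estimates that we use. Appendix B proves the results of Section 3.

## Appendix A Local Sobolev Estimates

**Charts.** Fix finitely many charts, each identifying a neighborhood of $\Omega=[-3,4]^d$ with an open subset of $M$, such that the copies of $(0,1)^d$ cover $M$. In each chart, $\pi$ has a Lebesgue density bounded above and below, and $\|u\|_{H^s(\Omega)}\lesssim\|u\|_{\mathcal H}$. If $u$ is supported in $[-2,3]^d$, then $\|u\|_{H^s(\mathbb R^d)}\asymp\|u\|_{\mathcal H}$.

For a cube $Q$ of side $\ell$, let $tQ$ be the concentric cube of side $t\ell$. For integer $s$, put $|u|_{s,Q}^2=\sum_{|\alpha|=s}\|D^\alpha u\|_{L^2(Q)}^2$. Otherwise put
$$|u|_{s,Q}^2=\sum_{|\alpha|=\lfloor s\rfloor}\iint_{Q\times Q}\frac{|D^\alpha u(x)-D^\alpha u(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy .$$

**Bounded overlap.** Suppose that the cubes $Q_i\subset\Omega$ have bounded overlap, and that the functions $u_i$ have supports of bounded overlap in $[-2,3]^d$. Then
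$$\sum_i|u|_{s,Q_i}^2\lesssim\|u\|_{\mathcal H}^2,\qquad \Big\|\sum_iu_i\Big\|_{\mathcal H}^2\lesssim\sum_i\|u_i\|_{\mathcal H}^2.\tag{3}$$
The first bound is immediate. The second is Cauchy–Schwarz, because boundedly many terms are nonzero at any point $x$ or pair $(x,y)$.

**Cutoffs.** Let $Q\subset[0,1]^d$. Let $\chi_Q$ be a fixed smooth cutoff, rescaled to equal $1$ on $3Q$ and vanish outside $4Q$. Scaling from the unit cube gives
$$\|\chi_Qu\|_{\mathcal H}\lesssim\ell^{-s}\|u\|_{L^2(5Q)}+|u|_{s,5Q}.\tag{4}$$

**Sampling inequality.** For a dyadic cube $Q\subset[0,1]^d$, divide $3Q$ into $m_0^d$ congruent *cells*. Call $Q$ *good* if every cell contains a point of $X_n$, and *bad* otherwise. For a large enough constant $m_0=m_0(d,s)$, every good cube satisfies
$$\|u\|_{L^2(3Q)}^2\lesssim\ell^{2s}|u|_{s,3Q}^2+\ell^d\sum_{x_i\in3Q}u(x_i)^2.\tag{5}$$
This follows by the argument of [16]. Scale to $\ell=1$. The Bramble–Hilbert lemma [9] and Sobolev embedding give a polynomial $p$ of degree less than $s$ with $\sup_{3Q}|u-p|\lesssim|u|_{s,3Q}$. Such polynomials satisfy $\sup_{3Q}|\nabla p|\lesssim\sup_{3Q}|p|$. For large $m_0$, it follows that $\sup_{3Q}|p|\le2\max_{x_i\in3Q}|p(x_i)|$, which gives (5).

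A union bound over the cells gives
$$\mathbb P(Q\text{ is bad})\lesssim\exp\big(-c(\ell/h)^d\big).\tag{6}$$

**Critical cubes.** A bad cube $Q$ is *critical* if $Q=[0,1]^d$ or its dyadic parent $Q^+$ is good. For any dyadic $\ell_0\le1$, the good cubes of side $\ell_0$ and the critical cubes of side at least $\ell_0$ together cover $[0,1]^d$. For each $\ell$ and each $v\in V_n$,
$$\sum_{Q\text{ critical of side }\ell}\|v\|_{L^2(5Q)}^2\lesssim\ell^{2s}\|v\|_{\mathcal H}^2.\tag{7}$$
This is trivial for $\ell=1$. For $\ell<1$, it follows from $5Q\subset3Q^+$, (5) and (3).

## Appendix B Proofs

### Proof of Proposition 3.3

Let $b$ denote the right-hand side of the proposition. We may assume that $b<\infty$.

*Step 1: the smooth part.* Let $v=Tg-I_nTg\in V_n$. By (1), $\|v\|_{\mathcal H}^2=\langle g,v\rangle$. In each chart, use the cover of Appendix A with $h\le\ell_0<2h$. Then (3), (5), (7) and Cauchy–Schwarz give
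$$\int_{[0,1]^d}|gv|\lesssim\|v\|_{\mathcal H}\Big(h^s\|g\|+\sum_{\ell\ge\ell_0}\ell^sG_\ell\Big),\qquad G_\ell^2=\sum_{Q\text{ bad of side }\ell}\|g\|_{L^2(Q)}^2 ,$$
where $\ell$ runs over dyadic values. By (6), $\mathbb EG_\ell^2\lesssim e^{-c(\ell/h)^d}\|g\|^2$. Summing over the charts and applying Minkowski's inequality yields $\mathbb E\|v\|_{\mathcal H}^2\lesssim h^{2s}\|g\|^2$.

The same bound holds at every sample size. Hence $w_N:=I_Nf-Tg=I_Nr-(Tg-I_NTg)$ satisfies
$$N^{-2s/d}\,\mathbb E\|w_N\|_{\mathcal H}^2\lesssim b\qquad(N\ge n).\tag{8}$$
Since $f-I_Nf=r-w_N$, we obtain the crude bound
$$R_N(f)\lesssim N^{2s/d}\,b\qquad(N\ge n).\tag{9}$$

*Step 2: good cubes.* Fix an integer $J>4s/d$. Let $\Lambda\ge1$ be a constant to be chosen, and suppose for now that $\Lambda h\le1$. Take a dyadic $\ell_0\le1$ with $\Lambda h\le\ell_0<2\Lambda h$. Since $w_n=r$ on $X_n$, (5) and (3) give
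$$\sum_{Q\text{ good of side }\ell_0}\|f-I_nf\|_{L^2(Q)}^2\lesssim\|r\|^2+\ell_0^{2s}\|w_n\|_{\mathcal H}^2+\ell_0^d\sum_{i\le n}r(x_i)^2 .$$
By (8), the expectation is at most $C_\Lambda b$. The constants in Steps 3 and 4 will not depend on $\Lambda$.

*Step 3: filling one hole.* Let $\Pi_Q$ be the orthogonal projection in $\mathcal H$ onto the functions supported in $4Q$. For the dyadic cubes of one side length, (3) gives
$$\sum_Q\|\Pi_Qw\|_{\mathcal H}^2=\Big\langle w,\sum_Q\Pi_Qw\Big\rangle_{\mathcal H}\lesssim\|w\|_{\mathcal H}\Big(\sum_Q\|\Pi_Qw\|_{\mathcal H}^2\Big)^{1/2}.$$
Therefore
$$\sum_Q\|\Pi_Qw\|_{\mathcal H}^2\lesssim\|w\|_{\mathcal H}^2.\tag{10}$$

Suppose that $Q$ has side $\ell$ and is critical for $X_n$, and that $x_{n+1},\dots,x_{n+J}\in3Q$. Put $v=I_{n+J}f-I_nf$. Then $v\in V_n$ and $(1-\chi_Q)v\in V_{n+J}$. By (1),
$$\|v\|_{\mathcal H}^2=\langle I_{n+J}f,v\rangle_{\mathcal H}=\langle I_{n+J}f,\chi_Qv\rangle_{\mathcal H}=\langle g,\chi_Qv\rangle+\langle\Pi_Qw_{n+J},\chi_Qv\rangle_{\mathcal H}.$$
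By (7), $\|v\|_{L^2(5Q)}\lesssim\ell^s\|v\|_{\mathcal H}$, and then (4) gives $\|\chi_Qv\|_{\mathcal H}\lesssim\|v\|_{\mathcal H}$. Hence
$$\|v\|_{\mathcal H}\lesssim\ell^s\|g\|_{L^2(5Q)}+\|\Pi_Qw_{n+J}\|_{\mathcal H}.$$
Using (7) once more, we obtain $\|f-I_nf\|_{L^2(Q)}^2\lesssim Y_Q$, where
$$Y_Q=\|f-I_{n+J}f\|_{L^2(Q)}^2+\ell^{4s}\|g\|_{L^2(5Q)}^2+\ell^{2s}\|\Pi_Qw_{n+J}\|_{\mathcal H}^2 .$$
The variable $Y_Q$ is a symmetric function of $x_1,\dots,x_{n+J}$.

*Step 4: exchangeability.* Let $S$ be a cell of $Q$. Let $E_S$ be the event that, among $x_1,\dots,x_{n+J}$, exactly the last $J$ lie in $S$. Independence and Step 3 give
$$\pi(S)^J\,\mathbb E\Big[\|f-I_nf\|_{L^2(Q)}^2\,\mathbf 1\{Q\text{ critical},\ X_n\cap S=\emptyset\}\Big]\lesssim\mathbb E[Y_Q\mathbf 1_{E_S}]\le\binom{n+J}{J}^{-1}\mathbb EY_Q .$$
The last inequality holds because $Y_Q$ is symmetric and the $\binom{n+J}{J}$ permuted copies of $E_S$ are disjoint. Moreover, $\binom{n+J}{J}\pi(S)^J\gtrsim(\ell/h)^{dJ}$.

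Every critical cube has an empty cell. Summing over cells and cubes and using (10), the critical cubes of side $\ell$ contribute to $R_n(f)$ at most a constant times
$$(h/\ell)^{dJ}\Big(R_{n+J}(f)+\ell^{4s}\|g\|^2+\ell^{2s}\,\mathbb E\|w_{n+J}\|_{\mathcal H}^2\Big).$$

*Step 5: iteration.* Sum over dyadic $\ell\ge\ell_0$ and over the charts. Since $dJ>4s$, (8) and Step 2 give
$$R_n(f)\le C_\Lambda b+C\Lambda^{-dJ}R_{n+J}(f).$$
Choose $\Lambda$ so that $C\Lambda^{-dJ}\le\frac12$. If $\Lambda h>1$, the same inequality follows from (9).

The argument applies at every $N\ge n$ with the same $b$. Hence $R_n(f)\le2C_\Lambda b+2^{-i}R_{n+iJ}(f)$ for all $i$. By (9), the last term tends to zero. ∎

### Proof of Proposition 3.4

By linearity and a fixed smooth partition of unity, we may assume that $r$ is supported in $(0,1)^d$ in one chart. It suffices to bound the norm of some $F$, supported in $[-2,3]^d$, that agrees with $r$ on $X_n$.

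*The case $s<d$.* For $x_i\in[0,1]^d$, let $\delta_i$ be the smaller of $h$ and half the distance to the nearest other sample point in $\Omega$. Put
$$F=\sum_ir(x_i)\,\eta\big((\cdot-x_i)/\delta_i\big),$$
where $\eta$ is smooth, supported in the open unit ball, and $\eta(0)=1$. The supports are disjoint, so (3) gives $\|F\|_{\mathcal H}^2\lesssim\sum_ir(x_i)^2\delta_i^{d-2s}$.

We have $\mathbb P(\delta_i<t\mid x_i)\lesssim(t/h)^d$ and $2s-d<d$. Hence $\mathbb E[\delta_i^{d-2s}\mid x_i]\lesssim h^{d-2s}$, and the claim follows.

For the remaining cases, let $d\ge2$, and set $a=0$ if $d\ge3$.

*Step 1: localization.* Let $\ell=\varepsilon h$ for a small constant $\varepsilon\le1/4$. Fix $\theta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to $1$. For $q\in\mathbb Z^d$, the function $\theta_q=\theta(\cdot/\ell-q)$ is supported in a cube $U_q$ of side $2\ell$ and diameter $D=2\sqrt d\,\ell$. Keep only those $q$ for which $U_q$ meets $[0,1]^d$.

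If $p_q$ agrees with $r$ on $X_n\cap U_q$ for each $q$, then $F=\sum_q\theta_qp_q$ agrees with $r$ on $X_n$. For a function on $U=U_q$, define
$$|p|_*=\sum_{|\alpha|\le\lceil s\rceil}\frac{\ell^{|\alpha|}}{\alpha!}\sup_U|D^\alpha p| .$$
This norm is submultiplicative by Leibniz's rule. Once $\varepsilon$ is fixed,
$$h^{2s}\|F\|_{\mathcal H}^2\lesssim\sum_{|\alpha|\le\lceil s\rceil}h^{2|\alpha|}\|D^\alpha F\|_{L^2}^2\lesssim h^d\sum_q|p_q|_*^2.\tag{11}$$

*Step 2: Neville's recursion.* For distinct $y,z\in U$, put $\varphi_{yz}(x)=(x-z)\cdot(y-z)/|y-z|^2$. Then
$$\varphi_{yz}(y)=1,\qquad\varphi_{yz}(z)=0,\qquad\varphi_{yz}+\varphi_{zy}=1,\qquad|\varphi_{yz}|_*\le\frac{2D}{|y-z|}.$$
Define $p_\emptyset=0$ and $p_{\{z\}}=r(z)$. For a larger finite set $Z\subset U$, choose $y,z\in Z$ with $|y-z|=\operatorname{diam}Z$ and put
$$p_Z=\varphi_{yz}\,p_{Z\setminus\{z\}}+\varphi_{zy}\,p_{Z\setminus\{y\}} .$$
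By induction, $p_Z=r$ on $Z$. We take $p_q=p_{X_n\cap U_q}$.

Let $A(Z)=\max_{x\in Z}|p_Z-r(x)|_*$, with $A(\emptyset)=0$. For a pair, $A(\{y,z\})\le2D\,|r(y)-r(z)|/|y-z|$.

If $|Z|\ge3$, pick $x\in Z\setminus\{y,z\}$ and subtract the constant $r(x)$ from all three polynomials in the recursion. This gives
$$|p_Z-r(x)|_*\le\frac{4D}{\operatorname{diam}Z}\max\big\{A(Z\setminus\{z\}),A(Z\setminus\{y\})\big\}.$$
For any $x'\in Z$, we have $|r(x')-r(x)|=|p_Z(x')-r(x)|\le|p_Z-r(x)|_*$. So $A(Z)$ obeys the same bound with $8D$ in place of $4D$.

Now follow the larger branch at each stage. This produces an ordering $z_0,\dots,z_N$ of $Z$ such that
$$A(Z)\le|r(z_1)-r(z_0)|\prod_{j=1}^N\frac{8D}{t_j},\qquad t_j=\max_{i\le j}|z_i-z_0| ,\tag{12}$$
where we used $t_j\le\operatorname{diam}\{z_0,\dots,z_j\}$.

*Step 3: averaging over clusters.* Sum the square of the right-hand side of (12) over all ordered tuples of distinct sample points in $U$. This gives
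$$\mathbb EA(X_n\cap U)^2\le\sum_{N\ge1}(Cn)^{N+1}\int_{U^{N+1}}|r(z_1)-r(z_0)|^2\prod_{j=1}^N\Big(\frac D{t_j}\Big)^2dz ,$$
with $C$ independent of $\varepsilon$. For $0<t\le D$, polar coordinates give
$$\int_{|y|\le D}\Big(\frac D{\max(t,|y|)}\Big)^{2+2a}dy\le C_aD^d\Big(\frac Dt\Big)^{2a}.\tag{13}$$
This holds both for $d\ge3$, $a=0$ and for $d=2$, $a>0$.

Insert the factor $(D/t_N)^{2a}\ge1$ and integrate out $z_N,\dots,z_2$ in turn. Since $t_j=\max(t_{j-1},|z_j-z_0|)$, (13) applies at each step and contributes a factor $CnC_aD^d=C'\varepsilon^d$. Choose $\varepsilon$ so that this factor is at most $\frac12$. The sum over $N$ is then geometric, and
$$\mathbb EA(X_n\cap U)^2\lesssim n^2\iint_{U\times U}|r(y)-r(z)|^2\Big(\frac h{|y-z|}\Big)^{2+2a}dy\,dz .$$

Finally, $|p_q|_*^2\le2A(X_n\cap U_q)^2+2\sum_{x_i\in U_q}r(x_i)^2$. Substituting in (11),
$$h^{2s}\,\mathbb E\|I_nr\|_{\mathcal H}^2\lesssim\|r\|^2+h^{2+2a-d}\iint_{|y-z|\le D}\frac{|r(y)-r(z)|^2}{|y-z|^{2+2a}}\,dy\,dz .$$
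For $d\ge3$, the last term is $\lesssim\|r\|^2$, because $\int_{|y|\le D}|y|^{-2}dy\lesssim h^{d-2}$. For $d=2$, it is $\lesssim h^{2a}\|r\|_{H^a}^2$. ∎

### Proof of Theorem 3.1

Write $\kappa=\kappa_n$ and $B=B_n(f)$.

*Part 1.* Take a smooth partition of unity $(\theta_i)$ on $M$ at scale $\varepsilon h$. Its supports $S_i$ have bounded overlap, and $|D^\alpha\theta_i|\lesssim h^{-|\alpha|}$ in the charts. For a small constant $\varepsilon$, we have $\pi(S_i)\le1/(2n)$, so $\mathbb P(X_n\cap S_i=\emptyset)\ge\frac12$. Define
$$\xi=\sum_i\theta_i\,\frac{\mathbf 1\{X_n\cap S_i=\emptyset\}}{\mathbb P(X_n\cap S_i=\emptyset)} .$$
Then $\xi$ vanishes on $X_n$, $\mathbb E\xi\equiv1$, and $|D^\alpha\xi|\lesssim h^{-|\alpha|}$.

Multiplication by $\xi$ is bounded, uniformly in $n$ and $X_n$, in the norm
$$\Big(\sum_j(1+h\omega_j)^{2t}\hat u_j^2\Big)^{1/2}\asymp\|u\|+h^t\|u\|_{H^t}.$$
For integer $t$, this is Leibniz's rule. For other $t\ge0$, it follows by interpolation of weighted $\ell^2$ spaces.

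Put $g=\kappa^2(T+\kappa)^{-2}f$. Then $\langle f,g\rangle=B$, $\|g\|^2\le B$ and $\|Tg\|^2\le\kappa^2B$. Let $G=T^{-1}(\xi\,Tg)$. By the third condition of Assumption 2.1 and the multiplier bound with $t=2s$,
$$\|G\|\lesssim\|g\|+h^{-2s}\|Tg\|\lesssim B^{1/2}.$$
Also $\mathbb EG=g$, and (1) gives $\langle I_nf,G\rangle=\langle I_nf,\xi\,Tg\rangle_{\mathcal H}=0$. Therefore
$$B=\mathbb E\langle f-I_nf,G\rangle\lesssim R_n(f)^{1/2}B^{1/2}.$$

*Part 2.* Put $g=(T+\kappa)^{-1}f$ and $r=\kappa g$. Then
$$f=Tg+r,\qquad\|r\|^2=\kappa^2\|g\|^2=B.\tag{14}$$
Since $\kappa\asymp h^{2s}$, Propositions 3.3 and 3.4 give $R_n(f)\lesssim B$.

*Part 3.* Here constants may depend on $n$. Fix disjoint closed balls $U_1,U_3,\dots,U_n$ in $(0,1)^d$ in one chart. For small dyadic $t$, let $E_t$ be the event that $x_1\in\frac12U_1$, that $t\le|x_2-x_1|<2t$, and that $x_i\in U_i$ for $i\ge3$. These events are disjoint, and $\mathbb P(E_t)\gtrsim t^d$.

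Suppose that $E_t$ occurs, that $f$ takes values $\pm1$, and that $f(x_1)\ne f(x_2)$. An affine function on $U_1$ and constants on the other balls, multiplied by fixed cutoffs, interpolate $f$. So $u=I_nf$ satisfies $\|u\|_{\mathcal H}\lesssim1/t$. Choose $\vartheta<1$ with $\vartheta s>1+d/2$. Then
$$1/t\lesssim\|u\|_{C^1}\lesssim\|u\|_{H^{\vartheta s}}\lesssim\|u\|^{1-\vartheta}\|u\|_{\mathcal H}^{\vartheta},$$
and hence $\|u\|\gtrsim1/t$.

Now let $f$ take independent random signs on the cells of a partition of $M$ whose cells have diameter less than $\delta$ in the chart. On $E_t$ with $t\ge\delta$, we have $f(x_1)\ne f(x_2)$ with probability $\frac12$. The average of $\mathbb E\|I_nf\|^2$ over the signs is therefore $\gtrsim\sum_{t\ge\delta}t^{d-2}$, where the sum is over small dyadic $t$. For $d\le2$, this diverges as $\delta\to0$. ∎

### Proof of Corollary 3.2

Part 1 holds because $B_n(f)\to0$ by dominated convergence. Part 2 follows from $\kappa^2\lambda^\tau/(\lambda+\kappa)^2\le\kappa^\tau$.

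For part 3, the added risk is $\sigma^2\,\mathbb E\sum_i\|u_i\|^2$, where $u_i$ is the minimum-norm interpolant of the $i$-th unit label vector. Let $f$ take independent random signs on a partition of mesh $\delta$. Once $\delta$ is below the smallest distance between sample points, the average of $\|I_nf\|^2$ over the signs equals $\sum_i\|u_i\|^2$. Theorem 3.1 gives $\mathbb E\|I_nf\|^2\lesssim1$ for every choice of signs. Fatou's lemma, as $\delta\to0$, completes the proof. ∎

### Proof of Theorem 3.5

We bound each term of $\mathbb EL_n=\sum_j\mu_jR_n(\psi_j)$.

Apply (14) to $f=\psi_j$ and take the coefficient of $\psi_j$ on both sides. Since $\|Tg\|_{H^{2s}}\lesssim\|g\|$,
$$1\lesssim\omega_j^{-2s}\|g\|+\|r\|\lesssim\big((h\omega_j)^{-2s}+1\big)B_n(\psi_j)^{1/2}.$$
Part 1 of Theorem 3.1 thus gives $R_n(\psi_j)\gtrsim\min(1,h\omega_j)^{4s}$. Proposition 3.3 with $r=0$ and $g=T^{-1}\psi_j$ gives $R_n(\psi_j)\lesssim(h\omega_j)^{4s}$. Both bounds hold in every dimension.

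Fix $0<a<\min(1,\nu)$. For $d\ge2$, Propositions 3.3 and 3.4 with $g=0$ give
$$R_n(\psi_j)\lesssim(h\omega_j)^{2a}\qquad\text{when }h\omega_j>1.\tag{15}$$

Now $\mu_j\asymp j^{-1-2\nu/d}$, $h\omega_j\asymp(j/n)^{1/d}$ and $a<\nu$. Therefore
$$\mathbb EL_n\asymp\sum_{j\le n}j^{-1-2\nu/d}(j/n)^{4s/d}+n^{-2\nu/d}\asymp\rho_n .\qquad∎$$

### Proof of Theorem 3.6

Put $k=s-1$. Here $h=1/n$, and the $\psi_j$ are the constant function, sines and cosines. Square brackets denote divided differences.

*Step 1: an explicit interpolant.* We use a construction of Favard and de Boor type [3]. Extend a function $r$ and the sample periodically to $\mathbb R$, and list the sample points in increasing order as $(y_i)_{i\in\mathbb Z}$. Let $P_i$ be the polynomial of degree at most $k$ that interpolates $r$ at $y_i,\dots,y_{i+k}$. Then
$$P_{i+1}-P_i=(y_{i+s}-y_i)\,r[y_i,\dots,y_{i+s}]\prod_{j=1}^k(x-y_{i+j}).$$
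Let $\theta_i$ be a fixed smooth step, rescaled to rise from $0$ at $y_i$ to $1$ at $y_{i+s}$. Define the locally finite sum
$$F=P_0+\sum_{i\ge0}\theta_i(P_{i+1}-P_i)-\sum_{i<0}(1-\theta_i)(P_{i+1}-P_i).$$
By telescoping, $F$ is unchanged if the base index $0$ is replaced by any other index. In particular, $F$ is periodic. With base index $l$, every term of both sums vanishes at $y_l$, so $F(y_l)=r(y_l)$.

The $s$-th derivative of the $i$-th term is supported in $[y_i,y_{i+s}]$ and is $\lesssim|r[y_i,\dots,y_{i+s}]|$. These intervals have bounded overlap. Poincaré's inequality on the circle then gives
$$\|I_nr\|_{\mathcal H}^2\lesssim\sup|r|^2+\sum_{i=1}^n(y_{i+s}-y_i)\,r[y_i,\dots,y_{i+s}]^2.\tag{16}$$

*Step 2: moments of the norm.* Fix $a\in(0,s)$, and write $a=m+\gamma$ with $m$ an integer and $0<\gamma\le1$. The derivative $\psi_j^{(m)}$ is $\gamma$-Hölder with constant $\lesssim\omega_j^a$. So a divided difference of $\psi_j$ of order $m+1$, on points spanning a length $t$, is $\lesssim\omega_j^at^{\gamma-1}$.

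A *chain* is a nested sequence $W_1\subset\dots\subset W_s$, where $W_i$ consists of $i+1$ consecutive sample points on the circle. Let $u_i$ be $n$ times the length spanned by $W_i$. Apply the recursion for divided differences in (16), from order $s$ down to order $m+1$. This gives
$$h^{2s}\|I_n\psi_j\|_{\mathcal H}^2\lesssim1+(h\omega_j)^{2a}\,\frac{Z_a}n,\tag{17}$$
where
$$Z_a=\sum_{\text{chains}}\Phi(u),\qquad\Phi(u)=u_s\,u_{m+1}^{2\gamma-2}\prod_{i=m+2}^su_i^{-2}.$$
We claim that
$$\mathbb EZ_a^p\lesssim n\qquad\text{if }0<p\le1\text{ and }k+2p(a-k)>0.\tag{18}$$

A chain is specified by $s+1$ ordered sample indices and by the side on which each point is added. For each such choice, the spanned lengths have a bounded joint density. The other $n-s-1\ge n/2$ points avoid the spanned arc with probability at most $e^{-cu_s}$. Since $x\mapsto x^p$ is subadditive,
$$\mathbb EZ_a^p\lesssim n\int_{0<u_1<\dots<u_s}\Phi(u)^pe^{-cu_s}\,du .$$

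Integrating out $u_1,\dots,u_i$ produces $u_{i+1}^i$ if $i\le m$. It produces $u_{i+1}^{i+2p(a-i)}$ if $m<i\le k$, provided that this exponent is positive. It is positive, because it is affine in $i$ and positive at $i=0$ and $i=k$. In the last integral, the power of $u_s$ is $k+2p(a-k)-p>-1$. This proves (18).

*Step 3: proof of part 1.* Choose $a$ with $k/2<a<\min(\nu,s)$, and take $p=1$. Then (17), (18) and Proposition 3.3 give (15). The rest of the proof of Theorem 3.5 applies unchanged.

From now on $\nu\le k/2$, so $k\ge1$. Let $r=\sum_{h\omega_j>1}\zeta_j\psi_j$ be the high-frequency part of the teacher.

*Step 4: the effect of one cluster.* Suppose that $X_n$ contains points $z_0<\dots<z_k$ with successive distances in $[t,3t]$, where $t\le\min(h,1/(6k))$. Write $r[z_0,\dots,z_k]=\sum_ic_ir(z_i)$, so that $|c_i|\asymp t^{-k}$. Put $N=\lceil k/t\rceil$. Bounding each off-diagonal geometric sum by $1/(2t)$ gives
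$$\sum_{N<l\le2N}\Big|\sum_ic_ie^{2\pi\mathrm ilz_i}\Big|^2\ge\Big(N-\frac k{2t}\Big)\sum_ic_i^2\gtrsim Nt^{-2k}.$$
These frequencies all occur in $r$, with variances $\asymp N^{-2\nu-1}$. Hence $\mathbb E_f\,r[z_0,\dots,z_k]^2\gtrsim t^{2\nu-2k}$.

For $u=I_nr$, the mean value theorem for divided differences and Agmon's inequality give
$$r[z_0,\dots,z_k]^2\le\sup|u^{(k)}|^2\lesssim\|u\|_{H^k}\|u\|_{H^s}\lesssim\|u\|^{1/s}\|u\|_{\mathcal H}^{2-1/s}.$$
By Hölder's inequality,
$$t^{2\nu-2k}\lesssim\big(\mathbb E_f\|I_nr\|^2\big)^{\frac1{2s}}\big(\mathbb E_f\|I_nr\|_{\mathcal H}^2\big)^{1-\frac1{2s}}.\tag{19}$$
We will combine this with
$$L_n\ge\mathbb E_f\|r-I_nr\|^2\ge\tfrac12\,\mathbb E_f\|I_nr\|^2-Cn^{-2\nu}.\tag{20}$$

*Step 5: proof of part 2.* Here constants may depend on $n$. For small dyadic $t$, let $E_t$ be the event that $x_1\in[0,\frac18]$, that $x_{i+1}-x_i\in[t,2t)$ for $i\le k$, and that the remaining points lie in prescribed disjoint closed subintervals of $[\frac12,\frac34]$, one in each. These events are disjoint, and $\mathbb P(E_t)\gtrsim t^k$.

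On $E_t$, interpolate $r$ by its Newton polynomial on the cluster and by constants at the other points, using fixed cutoffs. On the cluster, divided differences of $\psi_j$ of order at most $k$ are $\lesssim\min(\omega_j,1/t)^k$. Since $\nu<k$,
$$\mathbb E_f\|I_nr\|_{\mathcal H}^2\lesssim\sum_j\mu_j\min(\omega_j,1/t)^{2k}\lesssim t^{2\nu-2k}.$$
By (19), $\mathbb E_f\|I_nr\|^2\gtrsim t^{2\nu-2k}$ on $E_t$. The sum of $t^{2\nu-k}$ over dyadic $t\to0$ diverges, so (20) gives $\mathbb EL_n=\infty$.

*Step 6: proof of part 3.* Let $\nu<k/2$, so that $\beta'=2\nu+2\nu/k-1<2\nu$. For $a<\nu$, summing (17) against $\mu_j$ gives
$$h^{2s}\,\mathbb E_f\|I_nr\|_{\mathcal H}^2\lesssim n^{-2\nu}(1+Z_a/n).$$
By (18) and Markov's inequality, $Z_a=O_P(n^{1/p})$ whenever $1/p>2-2a/k$. Letting $a\uparrow\nu$ yields
$$h^{2s}\,\mathbb E_f\|I_nr\|_{\mathcal H}^2\le n^{-\beta'+o_P(1)}.\tag{21}$$

For the upper bound on $L_n$, take a dyadic $\ell\asymp(\log n)^2/n$. By (6), all cubes of side $\ell$ are good with probability tending to one. On that event, (5) gives
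$$\|I_nr\|^2\lesssim\ell^{2s}\|I_nr\|_{\mathcal H}^2+\ell\sum_ir(x_i)^2 .$$
Also $\mathbb E_fr(x)^2\lesssim n^{-2\nu}$ uniformly in $x$. With (21), this gives $\mathbb E_f\|r-I_nr\|^2\le n^{-\beta'+o_P(1)}$. The low frequencies contribute $O_P(n^{-2\nu})$ to $L_n$, because $R_n(\psi_j)\lesssim(h\omega_j)^{4s}$. Thus $L_n\le n^{-\beta'+o_P(1)}$.

For the lower bound, fix $0<\eta<1/k$ and put $t=n^{-1-1/k+\eta}$. Choose $\asymp1/t$ disjoint blocks on the circle, each made of $2k+1$ consecutive intervals of length $t$. A block contains a cluster as in Step 4 if each of its $k+1$ odd-numbered intervals contains a sample point.

For a sample of Poisson size with mean $n/2$, these events are independent across blocks, and each has probability $\gtrsim(nt)^{k+1}$. Since $(nt)^{k+1}/t=n^{k\eta}\to\infty$, one of them occurs with probability tending to one. The Poisson sample can be taken as an initial segment of $x_1,x_2,\dots$, so it lies in $X_n$ with probability tending to one.

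Multiplying (19) by $h^{2s-1}$ now gives, with probability tending to one,
$$n^{-\beta'-2(k-\nu)\eta}\lesssim\big(\mathbb E_f\|I_nr\|^2\big)^{\frac1{2s}}\big(h^{2s}\,\mathbb E_f\|I_nr\|_{\mathcal H}^2\big)^{1-\frac1{2s}} .$$
Since $\eta$ is arbitrarily small, (21) yields $\mathbb E_f\|I_nr\|^2\ge n^{-\beta'-o_P(1)}$. Because $\beta'<2\nu$, (20) gives the same lower bound for $L_n$. ∎
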